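# Exact design conditions for variable selection by single index approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** Penalized single index methods estimate the support of the best single index approximation of a regression function. We ask when irrelevant covariates can never improve this approximation. The covariates have a joint density, and at least two are relevant. Suppose first that one relevant covariate is independent of all other covariates. For binary classification and quantile regression, the exact condition is then that every linear combination of the irrelevant covariates follows a random coefficient linear regression on the relevant ones. Over all losses with values in $[0,1]$, the largest possible improvement equals a total variation distance from this model. For least squares with arbitrary weights, and bounded or fully supported covariates, the exact condition is a weaker, contractive form of the model. For ordinary least squares we drop the independent covariate and show that, under constant conditional covariance, the exact condition is a linear regression with independent errors. Finally, for every design with a positive density on a ball, there is a polynomial regression function for which the global penalized B spline estimator retains an irrelevant covariate with probability tending to one.

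**Keywords** Single index approximation · Variable selection · Misspecification · Random coefficient model · Comparison of experiments

**Mathematics Subject Classification** Primary 62G08 · Secondary 62B15, 62H05

## 1 Introduction

Single index models replace a multivariate smoothing problem by a univariate one. Ichimura (1993) and Härdle et al. (1993) developed their least squares theory. Kong and Xia (2007) and Peng and Huang (2011), among others, studied variable selection. A single index can also be fitted when the model is false. It is then the first step of projection pursuit regression (Friedman and Stuetzle 1981; Hall 1989).

Wang and Yang (2009) took this second view. In the model
$$Y=m(X)+\sigma(X)\varepsilon,\qquad m(X)=E(Y|X),\qquad X\in\mathbb R^p,\tag{1}$$
they used B splines to estimate the best index
$$\beta_0=\arg\min_{\|\beta\|=1}E[Y-E(Y|X'\beta)]^2 .\tag{2}$$
Li et al. (2015) added a nonconcave penalty to select variables in (1), and stated an oracle property for the zeros of $\beta_0$. For this to identify important variables, a covariate absent from $m$ should also be absent from $\beta_0$. That can fail completely. If $X$ is uniform on the unit ball of $\mathbb R^5$ and $m(X)=X_1^2+\dots+X_4^2$, the best index is $X_5$ (Example 4).

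For a fixed link and a convex criterion, the classical safeguard is that the irrelevant covariates have a linear conditional mean given the relevant ones (Li and Duan 1989; Cook and Li 2002). Li (1997) studied the confounding that arises without it. Work on nonparametric fits uses stronger assumptions. Yin et al. (2008) extract directions one at a time under elliptical designs. Constantine et al. (2017) study stationary subspaces for ridge approximation under Gaussian designs. Mousavi-Hosseini et al. (2024) assume independence of the relevant and irrelevant parts, and average the latter out. We know of no necessary and sufficient design condition for an unknown link and a given set of relevant variables.

In this paper we give such conditions. Under an assumption (C), which holds when one relevant covariate is independent of the other covariates, the condition for classification and quantile regression is a random coefficient model (Theorem 1). With such an independent covariate, Theorem 2 gives the exact worst-case effect of a departure from it. Theorem 3 finds the condition for weighted least squares under (C) and a support assumption. Theorem 4 treats ordinary least squares without (C), assuming finite conditional second moments. It shows that a linear conditional mean and a constant conditional covariance are not enough. No smoothness of the design density is used.

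Sufficiency follows by averaging, as in the independent case. Necessity is the main work. Its background is the comparison of experiments (Blackwell 1953; Le Cam 1964), but here an index is compared with a whole family of projections, and only one loss is available. We magnify a thin slab of the design and place many regression problems side by side in it. A separation argument of the kind used by Pietsch (1967) then yields one distribution of slopes that serves for all the problems.

Section 2 states the main results. Section 3 gives examples and an application to the penalized B spline estimator. Section 4 concludes, and the Appendix contains the proofs.

## 2 Method

### 2.1 Safe sets and random coefficient designs

Throughout, $X$ has a Lebesgue density on $\mathbb R^p$. Fix $I\subset\{1,\dots,p\}$ with $k$ elements, $2\le k<p$, and put $U=X_I$ and $W=X_{I^c}$. A *response* is a random variable or vector $Y$ that is conditionally independent of $W$ given $U$. For a Borel loss $L\ge0$ and a unit vector $\beta$, let
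$$R(\beta)=\inf_g E\,L\{Y,g(X'\beta)\},$$
where $g$ ranges over real Borel functions. We call $I$ **safe** for $L$ if, for every response,
$$\inf_{\beta_{I^c}=0}R(\beta)=\inf_\beta R(\beta).\tag{3}$$
In *binary classification*, $Y$ and $g$ take values in $\{-1,1\}$ and $L(y,d)=1\{y\ne d\}$. In *quantile regression*, $L(y,d)=(y-d)(\tau-1\{y<d\})$ with $0<\tau<1$.

**Definition 1** The design is a *random coefficient design* for $I$ if, for every linear combination $Z=\gamma'W$, there is a random pair $(A,\zeta)\in\mathbb R^k\times\mathbb R$, independent of $U$, such that
$$(U,Z)\overset d=(U,\,A'U+\zeta).\tag{4}$$

This is the random coefficient regression model (see Beran and Hall 1992), with arbitrary dependence between slopes and intercept. For the converse statements we use the following condition.

**(C)** We can write $U=(T,V)$ with $T$ scalar, so that $W$ and $T$ are conditionally independent given $V$, and the law of $(T,V)$ has the same null sets as the product of its marginals.

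**Theorem 1** *Fix $\tau\in(0,1)$ and consider the statements:*

- *(a) the design is a random coefficient design for $I$;*
- *(b) $I$ is safe for every loss;*
- *(c) $I$ is safe for quantile regression at level $\tau$;*
- *(d) $I$ is safe for binary classification.*

*Then (a) ⇒ (b) ⇒ (c) ⇒ (d). Under (C), all four are equivalent.*

**Remark 1** Condition (C) holds as soon as an independent covariate with a density is added to the relevant set. Hence an arbitrary design is a random coefficient design if and only if it is safe for classification after such an addition. Example 3 shows that (C) cannot simply be omitted.

The next result measures the failure of safety. Let $d_{TV}(P,Q)=\sup_B|P(B)-Q(B)|$, and write $\mathcal L$ for the law of a random vector.

**Theorem 2** *Suppose that $U=(T,V)$, with $T$ scalar and independent of $(V,W)$. Then*
$$\sup_{Y,\ 0\le L\le1}\Big\{\inf_{\beta_{I^c}=0}R(\beta)-\inf_\beta R(\beta)\Big\}
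=\sup_\gamma\inf_{(A,\zeta)}d_{TV}\{\mathcal L(V,\gamma'W),\mathcal L(V,A'V+\zeta)\},\tag{5}$$
*where $(A,\zeta)$ ranges over random pairs independent of $V$.*

### 2.2 Least squares

For least squares we take square integrable responses. Only $m$ then affects (3), so $\sigma$ in (1) may depend on all covariates. The risk $R$ is continuous on the sphere (see the Appendix). Thus $I$ is safe exactly when every $m(U)$ has a best index vanishing outside $I$.

We call $I$ *safe for weighted least squares* if (3) holds for
$$R(\beta)=\inf_gE[w(U)\{Y-g(X'\beta)\}^2]$$
with every response and every bounded $w\ge0$. This covers trimming and variance weighting based on $U$, and bounded changes of the distribution of $U$.

**Definition 2** The design is a *contractive random coefficient design* for $I$ if, for every $Z=\gamma'W$, the following holds. There are a random vector $A\in\mathbb R^k$ and square integrable complex random variables $\psi_\omega$, $\omega\in\mathbb R$, on one probability space, with $\psi_0=1$. For every finite choice of $c_j\in\mathbb C$ and $\omega_j\in\mathbb R$, they satisfy
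$$E\Big|\sum_jc_je^{i\omega_jA'u}\psi_{\omega_j}\Big|^2\le E\Big[\Big|\sum_jc_je^{i\omega_jZ}\Big|^2\,\Big|\,U=u\Big]\quad\text{for }P_U\text{-almost every }u.\tag{6}$$

Under (4), this holds with equality for $\psi_\omega=e^{i\omega\zeta}$.

**Theorem 3** *Under a contractive random coefficient design, $I$ is safe for weighted least squares. The converse holds under (C), provided that $W$ is bounded or $V$ has support $\mathbb R^{k-1}$.*

**Remark 2** Condition (6) is strictly weaker than (4) (Example 2). The difference parallels that between less noisy and degraded channels (Körner and Marton 1977; Makur and Polyanskiy 2018).

The next result concerns ordinary least squares at one fixed design, and does not use (C).

**Theorem 4** *Suppose that $E(\|W\|^2|U)<\infty$ almost surely.*

*(i) If $I$ is safe for least squares, then $E(W|U)$ is affine in $U$, and each $\operatorname{Var}(\gamma'W|U)$ is a convex polynomial in $U$ of degree at most two.*

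*(ii) Suppose that $\operatorname{Cov}(W|U)$ is constant, or that it is bounded and $U$ has support $\mathbb R^k$. Then $I$ is safe for least squares if and only if $W=BU+\zeta$ for a constant matrix $B$ and a vector $\zeta$ independent of $U$.*

In practice $I$ is unknown, so one wants every set to be safe. Write $X_{-j}$ for $X$ without its $j$th coordinate.

**Corollary 1** *Let $p\ge3$. Suppose that all $\operatorname{Var}(X_j|X_{-j})$ are finite constants, or that they are bounded and $X$ has support $\mathbb R^p$. Then every $I$ is safe for least squares if and only if $X$ splits into a Gaussian subvector, possibly empty, and single coordinates, all mutually independent.*

## 3 Examples and application

### 3.1 Design examples

Let $\varphi_d$ be the standard normal density on $\mathbb R^d$, and $\varphi=\varphi_1$.

**Example 1 (random coefficient designs).** Independent and Gaussian covariates satisfy (4) with a constant $A$. Dirichlet covariates, with one component dropped, satisfy it because $W=(1-\sum_iU_i)D$ with $D$ independent of $U$. For a spherical $t_\nu$ vector, one can take
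$$A'U+\zeta=\|\gamma\|(G'U+\sqrt\nu\,G_0)/\chi_{\nu+k},$$
with $(G,G_0)$ standard normal and an independent chi variable $\chi_{\nu+k}$. In these designs every $I$ is safe for every loss.

**Example 2 (the loss matters).** Let $U=(T,V)$ be uniform on $[0,1]^2$. Let $h$ be continuous and compactly supported, with integral one, and negative somewhere. Choose $\delta>0$ so that
$$\delta(1+\|h\|_1)|h(z)|\le(1-\delta)\varphi(z-v)\qquad(z\in\mathbb R,\ 0\le v\le1).$$
Give the scalar $W$ the conditional density $(1-\delta)\varphi(z-v)+\delta h(z)$.

With probability $1-\delta$ take $A'u=v$ and $\psi_\omega=e^{-\omega^2/2}$. Otherwise take $A=0$ and $\psi_\omega=\int e^{i\omega z}h(z)dz$. For $g(z)=\sum c_je^{i\omega_jz}$, the right side of (6) minus the left side is unchanged when a constant is added to $g$. So assume $\int g\varphi(\cdot-v)=0$. By Cauchy–Schwarz, the difference is then at least
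$$(1-\delta)\int|g|^2\varphi(\cdot-v)-\delta(1+\|h\|_1)\int|g|^2|h|\ge0 .$$
Hence $I$ is safe for weighted least squares.

Suppose that (4) held, and fix a typical value of $T$. The slope of $V$ would have all exponential moments, so the characteristic function of $A'u+\zeta$ would be entire in $v$. Our formula would then be a density for every real $v$, which fails for large $v$. By Theorem 1, $I$ is not safe for classification.

**Example 3 (the role of (C)).** Let $U$ have a positive density on $\mathbb R^2$. Let $W=(1+\|U\|^2)^{1/2}\eta$, where $\eta$ is independent of $U$ and has density $(1+z^2)\varphi(z)/2$. The law of $W$ given $U=u$ is the image under $(a,e)\mapsto a'u+e$ of the signed density
$$\pi(a,e)=\tfrac12(\|a\|^2+e^2-1)\varphi_3(a,e).$$
By Fourier uniqueness, (4) would force $(A,\zeta)$ to have density $\pi$. So (4) fails.

However, in polar coordinates over a half circle, the conditional density of $b'U+W$ at $x$ is $\int k_\theta(\theta'u,x)\,d\theta$, where
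$$k_\theta(t,x)=\int_{\mathbb R}|s|\,\pi(s\theta-b,\,x-st)\,ds .$$
This is nonnegative because $\int|y-y_0|(y^2-1)\varphi(y)dy=2\varphi(y_0)>0$. Its integral over $x$ does not depend on $t$. Thus $b'U+W$ can be generated by drawing $\theta$ independently of $U$ and then randomizing $\theta'U$. By averaging, $I$ is safe for every loss.

**Example 4 (a spherical design).** Let $X$ be uniform on the unit ball of $\mathbb R^5$, and let $m(X)=\sum_{j\le4}X_j^2$. With $s=\sum_{j\le4}\beta_j^2$,
$$E\{m(X)|X'\beta=t\}=st^2+(4-s)(1-t^2)/6 .$$
The explained variance is proportional to $(7s-4)^2$, which is largest at $s=0$. The irrelevant covariate explains $16/9$ times as much variance as any index of the relevant ones.

### 3.2 Application

Wang and Yang (2009) and Li et al. (2015) assume a design density that is positive on a ball and zero outside it. For independent observations from (1), their criterion is
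$$\hat R(\beta)=\min_s\frac1n\sum_{i=1}^n[Y_i-s\{F_p(X_i'\beta)\}]^2 .$$
Here $F_p$ is a rescaled Beta distribution function, and $s$ is a spline of fixed order with $N$ equally spaced interior knots in $[0,1]$.

**Corollary 2** *Let $X$ have a density that is positive almost everywhere on a centered ball and zero outside it. For every $I$ with $2\le|I|<p$, there are a polynomial $m(x_I)$ and a constant $c>0$ with the following property. If $EY^2<\infty$, $N\to\infty$, $N=o(\sqrt n)$, and the unit vector $\hat\beta$ satisfies $\hat R(\hat\beta)\le\inf_\beta\hat R(\beta)+o_P(1)$, then*
$$P(\|\hat\beta_{I^c}\|\ge c)\to1 .$$

This covers global minimizers of $\hat R$ plus a Lasso, SCAD or hard thresholding penalty with $\lambda_n\to0$, since these penalties tend to zero uniformly on the sphere. It does not contradict an oracle property for the zeros of $\beta_0$. The irrelevant covariate belongs to $\beta_0$ itself.

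## 4 Conclusion

Under (C), random coefficient designs are exactly those in which irrelevant covariates never improve a single index classifier or quantile fit. With a support assumption, their contractive form plays the same role for weighted least squares. No design with a positive density on a ball has the corresponding property, even for ordinary least squares.

We have not found an exact condition for unweighted least squares when the conditional variance is a nonconstant quadratic. There, (6) is sufficient and Theorem 4(i) is necessary. Our results also concern false inclusion only: a best index may omit relevant covariates under a safe design.

## Appendix

For $F,\rho\in L^1(\mathbb R^d)$, the function
$$u\mapsto\sup_{|h|\le1}\int\{2F(x)h(u'x)-\rho(x)h(u'x)^2\}\,dx\tag{7}$$
is continuous on the unit sphere, because rotations act continuously on $L^1$. So the least squares risk is continuous for bounded $m$. It is continuous for all $m\in L^2$ by uniform approximation.

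Fix $Z=\gamma'W$ with $\gamma\ne0$, and any linear coordinates $(T,V)\in\mathbb R\times\mathbb R^{k-1}$ for $U$. Condition (C) is assumed only where stated. For a value $t_0$ of $T$, let $P_0$ and $E_0$ refer to the law of $(V,Z)$ given $T=t_0$. Put
$$\lambda=dt\otimes P_0,\qquad S_af(x)=E_0f(x-a'V,V),\qquad\phi_v(\omega)=E_0(e^{i\omega Z}|V=v).$$
Then $\int f(t,v)h(t+a'v)\,d\lambda=\int(S_af)h\,dx$. Let $\mathcal F$ be the set of bounded Borel functions $f(t,v)$ that vanish for large $|t|$. Statements about almost every $t_0$ refer to the law of $T$.

**Lemma 1** *(a) If $I$ is safe for classification, then for almost every $t_0$ there is a probability measure $\mu$ on $\mathbb R^{k-1}$ such that*
$$\int f\,g(t+z)\,d\lambda\le\iint|S_af|\,dx\,\mu(da)\qquad(f\in\mathcal F,\ |g|\le1).\tag{8}$$

*(b) If $I$ is safe for weighted least squares, then for almost every $t_0$ there is a probability measure $\mu$ such that, with $0/0=0$,*
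$$\int w\{2f\,g(t+z)-g(t+z)^2\}\,d\lambda\le\iint\frac{\{S_a(fw)\}^2}{S_aw}\,dx\,\mu(da)\tag{9}$$
*for all $f\in\mathcal F$, bounded compactly supported $g$, and bounded $w(t,v)\ge0$. If $I$ is safe for least squares, the same holds with $w\equiv1$.*

**Proof** Put $\kappa=0$ and $w\equiv1$ in case (a), and $\kappa=1$ in case (b). By homogeneity assume $|f|,|g|\le1$. Call a permitted triple $\xi=(f,w,g)$ a *test*. For a unit vector $u\in\mathbb R^k$, and any $M$ such that $f=0$ for $|t|>M$, define
$$\Gamma(\xi)=\int w\{2fg(t+z)-\kappa g(t+z)^2\}d\lambda,\qquad
\Lambda^M_u(\xi)=\sup_h\int_{|t|\le M}w(2fh-\kappa h^2)\,d\lambda .$$
Here $h$ ranges over functions of $u'(t,v)$ with $|h|\le1$. By (7), $\Lambda_u^M$ is continuous in $u$.

*Step 1: magnification.* Let $q$ be the density of $(T,V,Z)$ and $q_T$ that of $T$. For integers $J$, let $\lambda_J$ have density $q(t_0+t/J,v,z)/q_T(t_0)$. It is a multiple of the law of $(J(T-t_0),V,Z)$. Apply Lebesgue's differentiation theorem to the $L^1$-valued map $t\mapsto q(t,\cdot,\cdot)$. For almost every $t_0$, it gives $\lambda_J\to\lambda$ in total variation on each slab $|t|\le M$.

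Also, $q_T(t_0)\lambda_J(|t+z|\le C,|z|>M)$ has integral at most $2C\,P(|Z|>M)$ over $t_0$. By Fatou's lemma, for almost every $t_0$ and all $C$,
$$\lim_{M\to\infty}\liminf_{J\to\infty}\lambda_J(|t+z|\le C,\ |z|>M)=0.\tag{10}$$
Fix $t_0$ with both properties.

Apply safety to the regression function $f(J(T-t_0),V)$, the weight $w(J(T-t_0),V)$ and the index $JT+Z$. This gives
$$\int w\{2fg(t+z)-\kappa g(t+z)^2\}d\lambda_J\le\sup_{u,h}\int w(2fh-\kappa h^2)\,d\lambda_J .$$
The upper limit of the left side is at least $\Gamma(\xi)$. Here we use convergence on slabs and, if $\kappa=1$, (10) and the compact support of $g$. The integrand on the right is nonpositive for $|t|>M$. Hence
$$\Gamma(\xi)\le\max_u\Lambda_u^M(\xi).\tag{11}$$

*Step 2: concatenation.* Take tests $\xi_1,\dots,\xi_n$ with bounds $M_1,\dots,M_n$. For large $\ell$, partition the line into cells $C_j$ according to the nearest of the points $j\ell$. For $t\in C_j$, set
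$$f(t,v)=f_j(t-j\ell,v),\qquad w(t,v)=w_j(t-j\ell,v),\qquad g(t)=g_j(t-j\ell).$$
This is a test $\xi$, and $\Gamma(\xi)\to\sum_j\Gamma(\xi_j)$ as $\ell\to\infty$, by dominated convergence. Translation in $t$ preserves $\lambda$ and the class of functions of $u'(t,v)$. Discarding the region outside the $n$ shifted slabs therefore gives $\Lambda_u^M(\xi)\le\sum_j\Lambda_u^{M_j}(\xi_j)$. By (11),
$$\max_u\sum_j\{\Lambda_u^{M_j}(\xi_j)-\Gamma(\xi_j)\}\ge0 .$$

*Step 3: separation.* Tests may be repeated. So every convex combination of the continuous functions $u\mapsto\Lambda_u^M(\xi)-\Gamma(\xi)$ has a nonnegative maximum. Separate their convex hull from the open cone of strictly negative continuous functions. The Hahn–Banach and Riesz theorems give a probability measure $\nu$ on the sphere with
$$\Gamma(\xi)\le\int\Lambda_u^M(\xi)\,\nu(du)\quad\text{for all }\xi\text{ and }M.\tag{12}$$

*Step 4: removing indices that omit $t$.* Apply (12) to the concatenation of $(f,w,g)$ and $(-f,w,-g)$. For this test $\int wf\,dt=0$ for each $v$, so $\Lambda_u=0$ when $u_1=0$. For other $u$, $\Lambda_u\le2\Lambda^M_u(\xi)$. Letting $\ell\to\infty$ shows that (12) holds with $\nu$ restricted to $u_1\ne0$.

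Write these directions as multiples of $(1,a)$, and let $\mu$ be the image measure, with any missing mass placed at $0$. If $\kappa=0$, then $\Lambda_u^M=2\int|S_af|$, which gives (8). If $\kappa=1$, then $\Lambda_u^M=\int\{S_a(fw)\}^2/S_a(w1_{|t|\le M})$. This is at most $\int wf^2d\lambda$, and its integrand decreases in $M$. Letting $M\to\infty$ gives (9). □

**Proof of Theorem 1** Assume (a), and write $X'\beta=b'U+Z$. Take $(A,\zeta)$ independent of $(Y,U)$. Then
$$E\,L\{Y,g(b'U+Z)\}=E\,L\{Y,g((b+A)'U+\zeta)\}.$$
Given $(A,\zeta)$, the last predictor is a function of an index of $U$. This proves (b), and (c) follows.

Assume (c). For $|f|\le1$ and $\delta=\min(\tau,1-\tau)$, take $Y\in\{0,1\}$ with $P(Y=1|X)=1-\tau+\delta f(U)$. Predictions may be restricted to $(1+g)/2$ with $|g|\le1$. Their quantile risk is a constant minus $\delta E(fg)/2$. The classification risk for a response with mean $f$ is $R(\beta)=\{1-\sup_{|g|\le1}E(fg)\}/2$. Thus (d) follows.

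Assume (d) and (C), and fix $|g|\le1$. By (8), the map $S_af\mapsto\int fg(t+z)d\lambda$ is a linear functional of norm at most one on a subspace of $L^1(dx\otimes\mu)$. By the Hahn–Banach theorem, there is a Borel function $|G(a,x)|\le1$ with
$$E_0\{g(t+Z)|V=v\}=\int G(a,t+a'v)\,\mu(da)\quad\lambda\text{-almost everywhere}.\tag{13}$$
Take $g=2\cdot1_{[0,1/n]}-1$ and put $H_n=n(1+G)/2\ge0$. Since $\mu$ has mass one,
$$nP_0(0\le t+Z\le1/n\,|\,V=v)=\int H_n(a,t+a'v)\,\mu(da).$$
The left side is the conditional density of $\eta/n-Z$, where $\eta$ is an independent uniform variable on $[0,1]$. Integration over $t$ shows that $H_n(a,x)\,dx\,\mu(da)$ is a probability measure. Let $(A_n,-\zeta_n)$ have this law. For almost every $v$ and all $n$, $A_n'v+\zeta_n$ then has the law of $Z-\eta/n$ given $V=v$.

Using $k$ affinely independent such values of $v$, we see that $(A_n,\zeta_n)$ is tight. For any weak limit, $A'v+\zeta$ has the law of $Z$ given $(T,V)=(t_0,v)$, for $P_0$-almost every $v$. By (C), for almost every $t_0$ this is the law of $Z$ given $V=v$, and the exceptional set is null for the law of $V$. So (4) holds, with slope zero on $T$. □

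**Proof of Theorem 2** Let $d_\gamma$ be the infimum on the right of (5). Replacing $Z$ by $A'V+\zeta$ changes the law of $(Y,U,Z)$ by the same total variation distance as that of $(V,Z)$. The averaging argument of Theorem 1 therefore gives the inequality $\le$ in (5).

For the converse, let $h(v,z)$ range over continuous compactly supported functions with values in $[0,1]$. Put $H_h(a,e)=Eh(V,a'V+e)$. This function is continuous, and it vanishes at infinity because $V$ has a density. The sub-probability measures $\pi$ form a weak-* compact convex set. The minimax theorem for a separately continuous biaffine function on two convex sets, one of them compact (Sion 1958), gives
$$\sup_h\{Eh(V,Z)-\sup H_h\}=\min_\pi\sup_h\Big\{Eh(V,Z)-\int H_h\,d\pi\Big\}\ge d_\gamma .\tag{14}$$
The last inequality holds because completing $\pi$ to a probability measure can only decrease the inner supremum, which then is a total variation distance.

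Fix $h$, supported in a ball of radius $C$. Take $Y=U$ and $L=1-h(V,J(d-T))$. The predictor $d=T+Z/J$ has risk $1-Eh(V,Z)$. By (14), it suffices to show that
$$\limsup_{J\to\infty}\ \sup_{u,g}Eh\big(V,J\{g(u'U)-T\}\big)\le\sup H_h .\tag{15}$$
For the index $T+a'V$ with $\|a\|\le\alpha$, the expectation equals
$$\int E\big[h\big(V,Ja'V+J\{g(x)-x\}\big)\,q_T(x-a'V)\big]dx\le\sup H_h+\sup_{|s|\le C\alpha}\|q_T(\cdot-s)-q_T\|_1 .$$
All other directions $u$ make an angle at least $\arctan\alpha$ with the $T$ axis. For them, the expectation is at most $P(|T-g(u'U)|\le C/J)$. This event meets each hyperplane orthogonal to $u$ in a slab of width $O(1/J)$, uniformly in $u$ and $g$. Its probability thus tends to zero uniformly when $U$ has a bounded compactly supported density. By $L^1$ approximation, it does so for any density. Letting $\alpha\to0$ proves (15). □

**Lemma 2** *Suppose that (9) holds for $w\equiv1$, and let $A\sim\mu$. For each $\omega\in\mathbb R$ there is $\psi_\omega\in L^2(\mu)$ with*
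$$\|\psi_\omega\|\le1,\qquad\phi_v(\omega)=E(e^{i\omega A'v}\psi_\omega)\quad\text{for }P_0\text{-almost every }v.\tag{16}$$

**Proof** Put $Kf(x)=E_0f(x-Z,V)$. Maximizing (9) over $g$ gives $\|Kf\|_2^2\le\int\|S_af\|_2^2\,\mu(da)$. Both $K$ and $S_a$ are contractions from $L^2(\lambda)$ to $L^2(dx)$. So the inequality extends to all complex square integrable $f(t,v)$.

Take $f=b(t)c(v)$ and apply Plancherel's theorem. Since $b\in L^2$ is arbitrary,
$$|E_0\,c(V)e^{i\omega Z}|^2\le\int|E_0\,c(V)e^{i\omega a'V}|^2\,\mu(da)$$
for almost every $\omega$, and by continuity for every $\omega$. The Riesz theorem gives $\psi_\omega$ of norm at most one with $E_0\,c(V)e^{i\omega Z}=\int E_0\{c(V)e^{i\omega a'V}\}\psi_\omega(a)\,\mu(da)$ for all $c$. This is (16). □

**Proof of Theorem 3** *Sufficiency.* Write $X'\beta=b'U+Z$, and let $g(x)=\sum_jc_je^{i\omega_jx}$ be a real trigonometric polynomial. For fixed frequencies, continuity gives one null set in (6) for all coefficients. Use the coefficients $-c_je^{i\omega_jb'u}$, and an additional coefficient $m(u)$ at frequency zero. Multiplying by $w(u)$ and integrating gives
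$$E\Big[w(U)\Big|m(U)-\sum_jc_j\psi_{\omega_j}e^{i\omega_j(b+A)'U}\Big|^2\Big]\le E[w(U)\{m(U)-g(X'\beta)\}^2],$$
where $A$ and the $\psi_{\omega_j}$ are independent of $U$. Given these variables, the real part of the sum is a function of an index of $U$. Trigonometric polynomials are dense in $L^2$ of every finite measure on the line, so (3) follows.

*Necessity.* Take $\mu$ from Lemma 1(b) and $\psi_\omega$ from Lemma 2.

*Step 1: uniqueness.* We claim that for $\omega\ne0$ and $\psi\in L^2(\mu)$,
$$E(e^{i\omega A'v}\psi)=0\ \text{ for }P_0\text{-almost every }v\quad\Longrightarrow\quad\psi=0.\tag{17}$$
If $V$ has full support, this follows from (C), continuity and Fourier uniqueness.

Suppose instead that $|Z|\le b_0$. In (9), take
$$w=1\{b_0<|t|<M\},\qquad f=w\operatorname{sign}t,\qquad g(x)=1\{|x|\le M+b_0\}\operatorname{sign}x .$$
The left side equals $\int w\,d\lambda=\int S_aw\,dx$. Hence, for $\mu$-almost every $a$ and all integers $M$, $|S_af|=S_aw$ almost everywhere. So for almost every $x$, the probabilities $P_0(a'V<x-b_0)$ and $P_0(a'V>x+b_0)$ are not both positive. The essential range of $a'V$ thus has diameter at most $2b_0$. Since $V$ has a density, $\mu$ has compact support. The function of $v$ in (17) is then real analytic and vanishes on a set of positive measure. This proves (17).

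At $\omega=0$, (16) forces $\psi_0=1$. Thus (16) has a unique solution for every $\omega$. Every weak limit point of $\psi_{\omega_n}$ as $\omega_n\to\omega$ solves (16) at $\omega$. Therefore $\omega\mapsto\psi_\omega$ is weakly continuous.

*Step 2: varying the weight.* Let $w\ge1$ be bounded. In (9), $F=fw$ ranges over $\mathcal F$. Optimizing over scalar multiples of $F$ gives
$$\Big(\int Fg(t+z)d\lambda\Big)^2\le\int wg(t+z)^2d\lambda\ \iint\frac{(S_aF)^2}{S_aw}\,dx\,\mu(da).$$
By density, this holds for all real $g\in L^2(dx)$. The Riesz theorem gives a function $G$ satisfying (13) and
$$\iint G^2\,S_aw\,dx\,\mu(da)\le\int wg(t+z)^2d\lambda .\tag{18}$$
In particular $G\in L^2(dx\otimes\mu)$.

Write $g(x)=\int\tilde g(\omega)e^{i\omega x}d\omega$ in the $L^2$ sense, and similarly for $G$. Transforming (13) in $t$ gives
$$\tilde g(\omega)\phi_v(\omega)=\int\tilde G(a,\omega)e^{i\omega a'v}\mu(da).$$
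By (16) and (17), $\tilde G(\cdot,\omega)=\tilde g(\omega)\psi_\omega$ for almost every $\omega$. So $G$ is linear in $g$ and does not depend on $w$. Take $w=1+n1_B$ in (18), for any Borel set $B$, and let $n\to\infty$. We obtain
$$E|G(A,t+A'v)|^2\le E_0\{|g(t+Z)|^2\,|\,V=v\}\quad\lambda\text{-almost everywhere}.\tag{19}$$
Adding real and imaginary parts extends (19) to complex $g$.

*Step 3: passing to exponentials.* Take $\tilde g=\sum_jc_j(n/2)1\{|\omega-\omega_j|\le1/n\}$. Then
$$g(x)=\frac{\sin(x/n)}{x/n}\sum_jc_je^{i\omega_jx},\qquad G(A,t+A'v)=\int\tilde g(\omega)e^{i\omega(t+A'v)}\psi_\omega\,d\omega .$$
Both sides of (19) are continuous in $t$, so we may set $t=0$. As $n\to\infty$, $G(A,A'v)$ converges weakly in $L^2(\mu)$ to $\sum_jc_je^{i\omega_jA'v}\psi_{\omega_j}$. Weak lower semicontinuity of the norm and dominated convergence give (6), conditionally on $T=t_0$. As in Theorem 1, (C) turns this into (6), with slope zero on $T$. □

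**Lemma 3** *Let $h$ be measurable on a set $D\subset\mathbb R^k$ of positive measure. Suppose that for each direction $\theta$ there is a subset $D_\theta$ of full measure in $D$, on which $h$ is a polynomial of degree at most $d$ along every line parallel to $\theta$. Then $h$ agrees almost everywhere on $D$ with a polynomial of degree at most $d$.*

**Proof** Let $D'$ be the intersection of the $D_\theta$ over the coordinate directions. Choose a cube in which $D'$ has relative measure greater than $1-(d+2)^{-k}$. A uniformly random product grid in this cube, with $d+2$ nodes per axis, lies in $D'$ with positive probability. By Fubini's theorem, we can fix $d+1$ distinct nodes per axis so that the points completing such a grid have positive measure. At these points, $h$ equals the tensor product interpolating polynomial $Q$ of the fixed grid.

Thus $D_0=\{h=Q\}$ has positive measure. Suppose that $D_1=D\setminus D_0$ does too. Then $D_0\cap(D_1-\theta)$ has positive measure for some $\theta\ne0$. Some line parallel to $\theta$ meets both $D_0\cap D_\theta$ and $D_1\cap D_\theta$ in positive length. This is impossible, because $h-Q$ is a polynomial on that line within $D_\theta$. Hence $h=Q$ almost everywhere.

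Finally, each $\partial_\theta^{d+1}Q$ vanishes on a set of positive measure, and hence identically. So $Q$ has degree at most $d$. □

**Proof of Theorem 4** (i) Use (16) for rational $\omega$, with one null set of $v$. In $L^2(\mu)$,
$$2-2\operatorname{Re}\phi_v(\omega)=1-\|\psi_\omega\|^2+\|\psi_\omega-e^{-i\omega A'v}\|^2 .\tag{20}$$
The left side is $\omega^2E_0(Z^2|V=v)+o(\omega^2)$ as $\omega\to0$. Comparing two values of $v$ gives $\|e^{i\omega A'(v_1-v_2)}-1\|=O(\omega)$. By Fatou's lemma, $A'(v_1-v_2)\in L^2$. These differences span $\mathbb R^{k-1}$, so $A\in L^2$.

Consequently $\eta_\omega=(\psi_\omega-1)/(i\omega)$ is bounded in $L^2$, and
$$(\psi_\omega-e^{-i\omega A'v})/(i\omega)=\eta_\omega+A'v+o_{L^2}(1).$$
Along a sequence $\omega\to0$, $\eta_\omega$ converges weakly to some $\eta$, and $(1-\|\psi_\omega\|^2)/\omega^2+\|\eta_\omega\|^2$ converges to some $c$. From (16) and (20),
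$$E_0(Z|V=v)=E\eta+(EA)'v,\qquad E_0(Z^2|V=v)=c+2\operatorname{Re}E(\eta A'v)+E(A'v)^2 .$$
So on almost every hyperplane $T=t_0$, the conditional mean is affine, and the conditional variance is $v'\operatorname{Cov}(A)v$ plus an affine function. The coefficients are measurable in $t_0$, since they can be recovered by a weighted least squares fit under $P_0$.

The coordinates $(T,V)$ were arbitrary, and every direction lies in some hyperplane because $k\ge2$. Apply Lemma 3 on the set where the density of $U$ is positive. It shows that $E(Z|U)$ is affine and $\operatorname{Var}(Z|U)$ has degree at most two. The latter is convex because each $\operatorname{Cov}(A)$ is nonnegative definite.

(ii) Sufficiency follows from Theorem 1. Conversely, if $I$ is safe, either assumption makes the variance polynomial constant. Hence $A$ is a constant $a$ for almost every $t_0$, and (16) becomes $\phi_v(\omega)=e^{i\omega a'v}\psi_\omega$. The conditional characteristic function of $Z-E(Z|U)$ is therefore constant on almost every hyperplane $T=t_0$. By Lemma 3 with $d=0$, it does not depend on $U$. This holds for every $\gamma$, so $W-E(W|U)$ is independent of $U$. □

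**Proof of Corollary 1** The stated designs satisfy (4) for every $I$. Conversely, apply Theorem 4(ii) to each $I$ with $p-1$ elements. It gives $X_j=\sum_{i\ne j}b_{ji}X_i+\zeta_j$, with $\zeta_j$ independent of $X_{-j}$.

Suppose that $b_{ji}\ne0$, and condition on all coordinates other than $i$ and $j$. Then $\zeta_j$ and $X_i$ are independent. Up to additive constants,
$$X_j=\zeta_j+b_{ji}X_i,\qquad\zeta_i=-b_{ij}\zeta_j+(1-b_{ij}b_{ji})X_i ,$$
and these two variables are also independent. If $b_{ij}=0$, then $X_i$ and $X_j$ would be independent, contradicting $b_{ji}\ne0$. So $b_{ij}\ne0$.

The Darmois–Skitovich theorem states that if two linear forms in independent variables are independent, then each variable with nonzero coefficients in both is normal (Kagan et al. 1973). Thus $\zeta_j$ is normal. A similar argument underlies linear causal discovery (Shimizu et al. 2006).

Let $\mathcal G$ be the set of $j$ with some $b_{ji}\ne0$. Each coordinate outside $\mathcal G$ is independent of all the others. The density $\rho$ of $X_{\mathcal G}$ satisfies $\partial_j\rho=l_j\rho$ in the sense of distributions, with each $l_j$ affine. Repeated differentiation shows that $\rho$ is smooth. Uniqueness for linear differential equations shows that it never vanishes. So $\log\rho$ is quadratic, and $X_{\mathcal G}$ is Gaussian. □

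**Proof of Corollary 2** Let the ball have radius $r$, and take $j\notin I$. Then $0<\operatorname{Var}(X_j|U)\le r^2-\|U\|^2$ almost surely. A convex polynomial with this upper bound is nonpositive on the boundary of the ball, and hence inside it. By Theorem 4(i), $I$ is not safe.

For $Y=m(U)$, $R(\beta)^{1/2}$ is a 1-Lipschitz function of $m\in L^2$. So (3) also fails for a polynomial $m$. Adding noise changes $R$ only by a constant. By continuity, there is $c>0$ such that $R(\beta)\ge\min R+c$ whenever $\|\beta_{I^c}\|\le c$. It remains to show that $R(\hat\beta)\to\min R$ in probability.

First let $|Y|\le K$. Truncating a fitted spline to $[-K,K]$ does not increase its empirical risk. After composition with $F_p$, the truncated function $g$ and its square have total variation $O(N)$. Up to constants, they are therefore integrals of half-line indicators against measures of mass $O(N)$. Half-spaces form a Vapnik–Chervonenkis class. Hence the empirical and population means of $\{Y-g(X'\beta)\}^2$ differ by $O_P(N/\sqrt n)$, uniformly in $g$ and $\beta$. This gives
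$$\hat R(\beta)\ge R(\beta)-o_P(1)\quad\text{uniformly in }\beta.\tag{21}$$
Truncating a general $Y$ changes $\hat R^{1/2}$ and $R^{1/2}$ by at most the empirical and population $L^2$ norms of the discarded part. So (21) holds whenever $EY^2<\infty$.

At a minimizer $\beta_0$ of $R$, the splines approximate $E(Y|X'\beta_0)$ in $L^2$ as $N\to\infty$. Thus $\hat R(\beta_0)\le R(\beta_0)+o_P(1)$. Together with (21), this gives $R(\hat\beta)\le\min R+o_P(1)$. □

## References

Beran R, Hall P (1992) Estimating coefficient distributions in random coefficient regressions. Ann Stat 20:1970–1984

Blackwell D (1953) Equivalent comparisons of experiments. Ann Math Stat 24:265–272

Constantine PG, Eftekhari A, Hokanson J, Ward RA (2017) A near-stationary subspace for ridge approximation. Comput Methods Appl Mech Eng 326:402–421

Cook RD, Li B (2002) Dimension reduction for conditional mean in regression. Ann Stat 30:455–474

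Friedman JH, Stuetzle W (1981) Projection pursuit regression. J Am Stat Assoc 76:817–823

Hall P (1989) On projection pursuit regression. Ann Stat 17:573–588

Härdle W, Hall P, Ichimura H (1993) Optimal smoothing in single-index models. Ann Stat 21:157–178

Ichimura H (1993) Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. J Econom 58:71–120

Kagan AM, Linnik YV, Rao CR (1973) Characterization problems in mathematical statistics. Wiley, New York

Kong E, Xia Y (2007) Variable selection for the single-index model. Biometrika 94:217–229

Körner J, Marton K (1977) Comparison of two noisy channels. In: Topics in information theory. North-Holland, Amsterdam, pp 411–423

Le Cam L (1964) Sufficiency and approximate sufficiency. Ann Math Stat 35:1419–1455

Li J, Li Y, Zhang R (2015) B spline variable selection for the single index models. Stat Pap, published online 30 October 2015

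Li KC (1997) Nonlinear confounding in high-dimensional regression. Ann Stat 25:577–612

Li KC, Duan N (1989) Regression analysis under link violation. Ann Stat 17:1009–1052

Makur A, Polyanskiy Y (2018) Comparison of channels: criteria for domination by a symmetric channel. IEEE Trans Inf Theory 64:5704–5725

Mousavi-Hosseini A, Javanmard A, Erdogdu MA (2024) Robust feature learning for multi-index models in high dimensions. arXiv:2410.16449

Peng H, Huang T (2011) Penalized least squares for single index models. J Stat Plan Inference 141:1362–1379

Pietsch A (1967) Absolut p-summierende Abbildungen in normierten Räumen. Stud Math 28:333–353

Shimizu S, Hoyer PO, Hyvärinen A, Kerminen A (2006) A linear non-Gaussian acyclic model for causal discovery. J Mach Learn Res 7:2003–2030

Sion M (1958) On general minimax theorems. Pac J Math 8:171–176

Wang L, Yang L (2009) Spline estimation of single-index models. Stat Sin 19:765–783

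Yin X, Li B, Cook RD (2008) Successive direction extraction for estimating the central subspace in a multiple-index regression. J Multivar Anal 99:1733–1757
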